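\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Price of Playing Out of Turn:\\ A Growth Law for Gradient Descent-Ascent with Fixed Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents who strictly alternate small gradient steps in an unconstrained bilinear zero-sum game have finite regret and bounded, recurrent strategies. We determine what happens under other orders of play. Consider a connected network of such games, with an order that is fixed in advance and has bounded waiting times. We prove that, at every scale, the logarithmic growth of the strategies is governed by the number of times neighboring agents depart from a periodic pattern of turns. A growth bound holds for a set of step-sizes of positive measure if and only if it holds for all small step-sizes, and if and only if the number of departures obeys the same bound. In particular, unless every pair of neighbors is eventually periodic, strategies and total regret are unbounded for almost all step-sizes and initial conditions. When all pairs of agents interact, total regret obeys the same law. For two agents we obtain a law for every fixed schedule, allowing unbounded waiting and simultaneous moves.
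\end{abstract}

\begin{table}[!htb]
\centering
\begin{tabular}{c|c}
Departures from some fixed period in $T$ turns & Growth of the strategies\\ \hline
$O(1)$ & bounded\\
$O(\log T)$ & at most polynomial\\
$O(T^{\alpha})$, $0<\alpha<1$ & at most $\exp(O(T^\alpha))$\\
$o(T)$ & subexponential
\end{tabular}
\caption{For orders with bounded waiting times, each row is an equivalence in the sense of Theorem~\ref{thm:law}.}
\end{table}

\section{Introduction}

The value of a zero-sum game does not depend on who moves first, but the behavior of agents who learn the game does depend on when they move. In continuous time, regularized learning has bounded regret and cycles around interior equilibria \citep{MPP18}, because it is a Hamiltonian system \citep{BP19}. With simultaneous discrete updates it spirals outward \citep{BP18}. \citet{BGP20} asked whether the order of the updates is responsible, and showed that it is. In unconstrained bilinear games, letting two agents take turns restores finite regret, bounded orbits and Poincar\'e recurrence with a fixed step-size (for boundedness, see also \citealp{GHP19}).

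Much is now known about strict alternation. It accelerates mirror descent \citep{WTP22,KWW24}, down to logarithmic regret \citep{NK26}. It gives projected gradient descent an $O(1/T)$ rate in matrix games \citep{NIKD26}. With suitable algorithms it even allows horizon-independent regret against an adversary \citep{TZ26,Z26}. All of these results assume the order $1,2,1,2,\dots$, kept forever.

Actual orders are rarely so tidy. Firms revise prices on their own calendars, training procedures give one network extra steps, and sweeps over many agents are often reshuffled. So which feature of alternation produces the cycles? A natural guess is that it is enough for agents to move one at a time. Each such move preserves volume, and in fact a symplectic form, whatever came before it. Is every reasonably balanced order then stable for small step-sizes? If not, how much irregularity can gradient descent absorb?

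\subsection*{Our Contributions}

We answer these questions for unconstrained bilinear zero-sum games on any connected network, where each agent has her own fixed step-size. The order is fixed in advance and is \emph{fair}, meaning that waiting times are bounded. For each pair of neighbors, list the turns of these two agents. A \emph{break}, relative to a period $P$, is an entry of this list that differs from the entry $P$ places earlier.

Our main result (Theorem~\ref{thm:law}) says that, for any nondecreasing rate $\varphi\ge1$, the following are equivalent:
\begin{itemize}
\item for some $P$, the first $T$ turns contain $O(\varphi(T))$ breaks;
\item strategies are at most $\exp(O(\varphi(T)))$ for all small step-sizes;
\item they are at most $\exp(O(\varphi(T)))$ for a set of step-sizes and initial conditions of positive measure.
\end{itemize}
A bound of this kind on total regret implies all three statements. It is equivalent to them when every pair of agents interacts.

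Thus the natural guess fails. Every periodic order that includes all agents has finite total regret and cycles for small step-sizes (Theorem~\ref{thm:periodic}). However, incommensurable clocks, the Thue--Morse order and random reshuffling all produce exponential growth along a subsequence, for almost all step-sizes and initial conditions. Shrinking the step-size does not remove this growth. For two agents we drop fairness and also allow simultaneous moves (Theorem~\ref{thm:two}), which classifies every fixed schedule in the setting of \citet{BGP20}.

The main step is an inequality for finite sequences of turns (Theorem~\ref{thm:lower}): averaged over \emph{any} bounded set of step-sizes of positive measure, logarithmic growth is at least proportional to the number of breaks, less a constant. The effects of different breaks can cancel at exceptional step-sizes, but they cannot cancel on average.

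\section{Preliminaries}

There are $n\ge2$ agents, and agent $i$ selects $x_i\in\R^{k_i}$. The payoff matrix $A=(A_{ij})$ is a block matrix with $A_{ii}=0$ and $A_{ji}=-A_{ij}^\intercal$. Agent $i$ solves
\begin{equation}\tag{Network Game}
\max_{x_i\in\R^{k_i}}\ \langle x_i,(Ax)_i\rangle ,\qquad (Ax)_i=\sum_j A_{ij}x_j .
\end{equation}
The equilibria form the subspace $\ker A$, so $\|Ax\|$ is the distance to equilibrium up to constant factors. Agents $i$ and $j$ are \emph{neighbors}, and $\{i,j\}$ is an \emph{edge}, if $A_{ij}\neq0$. Throughout, the game is fixed and its network is connected. All constants may depend on the game. The network is \emph{complete} if every pair is an edge, as happens when $n=2$.

\subsection{Gradient Descent with an Arbitrary Order of Play}

An \emph{order} is a sequence $w=w_1w_2\cdots$ of agents. It does not depend on the step-sizes $\eta\in(0,\infty)^n$ or on the initial condition $x^0$. With $\Pi_i$ the projection onto the coordinates of agent $i$, the dynamics are
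\begin{equation}\tag{TurnGD}\label{eq:turn}
x^t=M_{w_t}(\eta)\,x^{t-1},\qquad M_i(\eta)=I+\eta_i\Pi_iA .
\end{equation}
A \emph{word} is a string of agents, and a \emph{factor} is a block of consecutive letters. We write $w_{s..t}=w_s\cdots w_t$ and $M_u=M_{u_L}\cdots M_{u_1}$ for $u=u_1\cdots u_L$. Since $\Pi_iA\Pi_i=0$, we have $\det M_u=1$. For an edge $e$, the word $u|_e$ is obtained by deleting all letters outside $e$.

\begin{definition}[Fairness]
A finite or infinite word $u$ is $B$-fair if no $u|_e$ has more than $B$ equal letters in a row. It is fair if it is $B$-fair for some $B$.
\end{definition}

If an agent occurs $c$ times in a $B$-fair word, each neighbor occurs at most $B(c+1)$ times. By connectivity there is $W=W(B)$ such that \emph{every $B$-fair word of length $W$ contains every agent}. Conversely, bounded waiting times imply fairness. This is the usual bounded-waiting assumption of asynchronous computation \citep{BT89}.

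Write $u\sim v$ if $v$ arises from $u$ by finitely many swaps of consecutive letters that are not neighbors. Such swaps change neither $M_u$ nor any $u|_e$. We need one standard fact about them \citep{DR95}.

\begin{lemma}\label{lem:swap}
If $u$ is finite and $u|_e$ is a prefix of $v|_e$ for every edge $e$, then $v\sim uv'$ for some $v'$. The mirror statement holds for suffixes.
\end{lemma}
\begin{proof}
The first letter $i$ of $u$ begins $v|_e$ for every edge $e$ at $i$. So the first $i$ in $v$ is preceded only by non-neighbors. Move it to the front, delete it from both words, and repeat.
\end{proof}

\subsection{Breaks}

\begin{definition}[Breaks]
Fix an integer $P\geq1$. A break of $u$ is a pair $(e,k)$ with $k>P$ such that letters $k$ and $k-P$ of $u|_e$ differ. It is located at the turn of $u$ that supplies letter $k$. The number of breaks is $b_P(u)$, and $b_P(T)=b_P(w_{1..T})$.
\end{definition}

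At most $n$ breaks are located at one turn. In a $B$-fair word they are determined by that turn and the $PW$ turns before it. Also $b_{mP}\le m\,b_P$. Hence $b_P(T)$ is bounded for some $P$ exactly when every $w|_e$ is eventually periodic.

\subsection{Regret}

As in \citet{BGP20}, payoffs are collected after every turn. The regret of agent $i$ against a fixed strategy $z_i$ is $\sum_{t=1}^T\langle z_i-x_i^t,(Ax^t)_i\rangle$. Since utilities sum to zero, the total regret against the unit ball is
\begin{equation}\tag{Total Regret}
R_T=\max_{\|z\|\le1}\sum_{i=1}^n\sum_{t=1}^T\langle z_i-x_i^t,(Ax^t)_i\rangle=\Big\|\sum_{t=1}^TAx^t\Big\| .
\end{equation}
Up to constant factors, $R_T/T$ is the distance from the time-average strategy to equilibrium. Some agent always has regret at least $R_T/n$, so our lower bounds apply to individual regret. Our upper bounds concern the total. With more than two agents, individual regret can be linear even in a round robin \citep[Proposition~5.2]{B21}.

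\subsection{Waves in Layered Media: A Motivation for Counting Breaks}

Numerical analysts know that varying the step of the leapfrog method can destabilize it \citep{S93}. Spectral theory gives a sharper picture. Regard each turn as a layer of material and the step-size as the frequency of a wave. Then $M_u$ is a transfer matrix, and bounded orbits correspond to waves that travel through the medium.

\citet{K89} proved that an aperiodic ergodic Schr\"odinger potential with finitely many values has a positive Lyapunov exponent at almost every energy. Building on \citet{BrP00}, \citet{R11} proved that a potential with finitely many values and some absolutely continuous spectrum is eventually periodic. Remling's theory has been extended to canonical systems \citep{BLY20} and to matrix-valued Jacobi operators \citep{CF26}. These are the closest earlier results to ours. They correspond to the exponential and the bounded ends of our scale, and they involve one spectral parameter.

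We take the notion of a reflectionless sequence from this literature, and Lemmas~\ref{lem:periodic} and~\ref{lem:limit} are versions of its two central arguments. Our cost function is modeled on the logarithmic integrals in sum rules \citep{KS03}. Two further ingredients give the growth law. The first is a gluing inequality for the cost (Lemma~\ref{lem:glue}), which converts statements about limits into a bound that is linear in the number of breaks. The second is the use of one complex variable per agent, which isolates each edge of an arbitrary network. None of the cited spectral theorems is used in the proofs.

\section{Finite Regret and Cycles under Periodic Play}\label{sec:upper}

Both directions of the growth law start from one identity. Since $A^\intercal=-A$ and $\Pi_iA\Pi_i=0$, for all $\lambda,\mu\in\C^n$,
\begin{equation}\label{eq:identity}
M_i(\mu)^\intercal AM_i(\lambda)=(I-\mu_iA\Pi_i)A(I+\lambda_i\Pi_iA)=A+(\lambda_i-\mu_i)A\Pi_iA .
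\end{equation}
In particular $M_u^\intercal AM_u=A$. Each $M_u$ fixes $\ker A$ pointwise, so it acts on the quotient $V$ of the strategy space by $\ker A$. The identity gives every periodic order a conserved energy. This is a discrete counterpart of the central stability zone of a periodic Hamiltonian system \citep{YS75}.

\begin{theorem}[Periodic Play]\label{thm:periodic}
Let $w=uuu\cdots$, where $u$ has length $L$ and contains every agent. Suppose $(L-1)\|A\|\max_i\eta_i<2$. Then $\|x^T\|$ and $R_T$ are at most a constant times $\|x^0\|$, and every orbit returns arbitrarily close to $x^0$ infinitely often.
\end{theorem}
\begin{proof}
Let $M=M_u$ and $H(x)=\langle Ax,Mx\rangle$. This is a quadratic form on $V$, and $H(Mx)=H(x)$ because $M^\intercal AM=A$. Let $\delta_t=x^t-x^{t-1}$. Using $\langle Ax^0,x^0\rangle=0$ and $x^0=x^{t-1}-\sum_{s<t}\delta_s$,
\begin{align*}
H(x^0)=\sum_{t=1}^L\langle Ax^0,\delta_t\rangle
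&=\sum_{t=1}^L\frac{\|\delta_t\|^2}{\eta_{u_t}}-\sum_{s<t\le L}\langle A\delta_s,\delta_t\rangle\\
&\ge\Big(\frac1{\max_i\eta_i}-\frac{(L-1)\|A\|}{2}\Big)\sum_{t=1}^L\|\delta_t\|^2 .
\end{align*}
If all $\delta_t$ vanish then $Ax^0=0$, since every agent moves. So $H$ is positive definite on $V$, and the powers of $M$ are bounded on $V$. If $Mx=x$ in $V$ then $H(x)=0$, so $I-M$ is invertible on $V$. Therefore $\sum_{j<m}M^j=(I-M^m)(I-M)^{-1}$ is bounded on $V$.

It follows that $N\sum_{j<m}M^j$ is bounded for every matrix $N$ that vanishes on $\ker A$. The choice $N=M-I$ bounds $M^m$ on the whole space. The choice $N=\sum_{s=1}^LAM_{u_{1..s}}$ bounds $R_{mL}$. An incomplete period contributes a bounded amount. Finally, $M$ has bounded powers and determinant one, so its powers lie in a compact group and accumulate at $I$.
\end{proof}

For $u=12$ and equal step-sizes, the condition is $\eta\|A\|<2$, the threshold found by \citet{BGP20}. Next we show that a word without breaks is periodic, up to swaps and two short ends.

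\begin{lemma}\label{lem:piece}
For all $B,P$ there is $L$ such that every finite $B$-fair word $v$ with $b_P(v)=0$ satisfies $v\sim v'u^mv''$, where $m\ge0$, the words $v',u,v''$ have length at most $L$, and $u$ contains every agent.
\end{lemma}
\begin{proof}
Let $S=P^{\#\text{edges}}$. If $|v|<SW$, take $v'=v$ and $m=0$. Otherwise, among the prefixes of lengths $0,W,\dots,SW$, two have edge subsequences of equal lengths modulo $P$. Write $v=v'\tilde v$, where these prefixes are $v'$ and $v'u$. Then $u$ contains every agent, and each $u|_e$ has length divisible by $P$. Since $\tilde v|_e$ has period $P$, it is a prefix of $(u|_e)^\infty$.

Take the largest $m$ such that $u^m|_e$ is a prefix of $\tilde v|_e$ for all $e$. By Lemma~\ref{lem:swap}, $\tilde v\sim u^mv''$. By maximality, some $v''|_e$ has fewer than $SW$ letters. As $v''$ is $B$-fair, $|v''|<SW^2$.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
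For all $B,P$ there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0)^n$ there is $\Gamma\geq 2$ such that every $B$-fair order satisfies $\|x^T\|\le\Gamma^{b_P(T)+1}\|x^0\|$. If the network is complete, then also $R_T\le\Gamma^{b_P(T)+2}\|x^0\|$.
\end{theorem}
\begin{proof}
Cut $w_{1..T}$ just before each turn at which a break is located. This leaves at most $b_P(T)+1$ pieces without breaks. Take $L$ from Lemma~\ref{lem:piece} and $\eta_0=2/(L\|A\|)$. There are finitely many triples $(v',u,v'')$, so Theorem~\ref{thm:periodic} gives a common bound $\|M_v\|\le\Gamma$ for all pieces $v$.

In a complete network, $v\sim v'u^mv''$ is an equality. After enlarging $\Gamma$, Theorem~\ref{thm:periodic} then also bounds $\|\sum Ax^t\|$ over a piece by $\Gamma$ times the norm of its initial point. Summing a geometric series bounds $R_T$.
\end{proof}

\section{Divergence under Irregular Play in Zero-Sum Games}\label{sec:lower}

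We now show that the exponent in Theorem~\ref{thm:upper} has the right order for every fair order of play.

\begin{theorem}[Growth Law]\label{thm:law}
Consider \eqref{eq:turn} on a connected network with a fair order. Let $\varphi\ge1$ be nondecreasing. The following are equivalent.
\begin{enumerate}[(a)]
\item $b_P(T)=O(\varphi(T))$ for some $P$.
\item There is $\eta_0>0$ such that $\log(1+\|x^T\|)=O(\varphi(T))$ for all $\eta\in(0,\eta_0)^n$ and all $x^0$.
\item $\log(1+\|Ax^T\|)=O(\varphi(T))$ for a set of pairs $(\eta,x^0)$ of positive Lebesgue measure.
\end{enumerate}
They follow from (c) with $R_T$ in place of $\|Ax^T\|$. If the network is complete, they imply (b) with $R_T$ in place of $\|x^T\|$. If $\varphi\to\infty$, all of this also holds with $o$ in place of $O$.
\end{theorem}

The implied constants may depend on $(\eta,x^0)$. Condition (c) does not require the step-sizes to be small. The case $\varphi=1$ can be strengthened as follows.

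\begin{corollary}\label{cor:dichotomy}
Suppose that the order is fair and that some $w|_e$ is not eventually periodic. Then $\|Ax^T\|$ and $R_T$ are unbounded for almost every $(\eta,x^0)$. If $(\eta,x^0)$ is drawn from a distribution with a density, then $\|Ax^T\|\to\infty$ in probability.
\end{corollary}

Theorem~\ref{thm:law} rests on the next inequality. Here $2d=\dim V$, and $\|\cdot\|_V$ is the operator norm on $V$ in the coordinates of Section~\ref{sec:complex}.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $B$ and every bounded set $E\subset(0,\infty)^n$ of positive measure, there are $P$ and $L$ such that every finite $B$-fair word $u$ satisfies
\[
2d\int_E\log\|M_u(\eta)\|_V\,d\eta\ \ge\ \frac{b_P(u)}{L}-1 .
\]
\end{theorem}

Fix $B$ and $E$. In Section~\ref{sec:complex} we encode the past and the future of an order by two analytic functions. In Section~\ref{sec:reflectionless} we show that they can match on $E$ only if neighbors move periodically. In Sections~\ref{sec:cost} and~\ref{sec:count} we measure their mismatch and show that it accumulates. Section~\ref{sec:finish} completes the proofs and gives examples.

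\subsection{Complex Step-Sizes}\label{sec:complex}

On the complexification of $V$, consider the Hermitian form $q(x)=\ii\,x^*Ax$. The nonzero eigenvalues of $\ii A$ come in opposite pairs, so there are coordinates $x=(x_-,x_+)\in\C^d\times\C^d$ with $q(x)=|x_+|^2-|x_-|^2$. We write $|\cdot|$ for the Euclidean norm in these coordinates. Taking $\mu=\bar\lambda$ in \eqref{eq:identity} gives
\begin{equation}\tag{Monotonicity}\label{eq:mono}
q(M_i(\lambda)x)=q(x)+2\im\lambda_i\,\|\Pi_iAx\|^2 .
\end{equation}
Real step-sizes preserve $q$. Step-sizes in $\mathbb H=\{\lambda\in\C^n:\im\lambda_i>0\text{ for all }i\}$ never decrease it.

The $d$-dimensional subspaces on which $q\ge0$ are the graphs $\{(fa,a):a\in\C^d\}$ of $d\times d$ matrices with $\|f\|\le1$. Those on which $q\le0$ are the graphs $\{(a,ga):a\in\C^d\}$ with $\|g\|\le1$. The two are $q$-orthogonal complements exactly when $f=g^*$. For $\lambda\in\overline{\mathbb H}$, the matrix $M_u$ maps subspaces of the first kind to the first kind, and $M_u^{-1}$ maps the second kind to the second kind. We denote these actions by $f\mapsto\Phi_uf$ and $g\mapsto\Psi_ug$. They are linear fractional maps with invertible denominators. They satisfy $\Phi_{uv}=\Phi_v\Phi_u$ and $\Psi_{uv}=\Psi_u\Psi_v$.

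Let $\cS$ be the set of holomorphic $d\times d$ matrix functions on $\mathbb H$ with norm at most one. It is a compact metrizable space under locally uniform convergence, and $\Phi_u,\Psi_u$ map it continuously into itself. The Cayley transform identifies $\mathbb H$ with the polydisc and $\lambda^\circ=(\ii,\dots,\ii)$ with its center. We use the following standard facts about the Hardy space $H^2$ of the polydisc \citep{Ru69}, which contains the entries of all functions in $\cS$.
\begin{itemize}
\item A function in $H^2$ has boundary values almost everywhere on $\R^n$. It is determined by their restriction to any set of positive measure.
\item If a sequence is bounded in $H^2$ and converges locally uniformly, then its boundary values converge weakly in $L^2(E)$. Indeed, its Taylor coefficients converge, and on the bounded set $E$ Lebesgue measure is comparable to the measure of the torus.
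\end{itemize}

\begin{lemma}[Forgetting]\label{lem:forget}
If $u$ contains every agent, there is $r<1$ with $\|\Phi_uf(\lambda^\circ)\|\le r$ and $\|\Psi_ug(\lambda^\circ)\|\le r$ for all $f,g\in\cS$. One $r$ serves all $B$-fair words of length at least $W$. Moreover, the diameters of $\Phi_u\cS$ and $\Psi_u\cS$ tend to zero as $|u|\to\infty$, uniformly over $B$-fair words.
\end{lemma}
\begin{proof}
Let $v$ contain every agent and let $\lambda\in\mathbb H$. If $q(M_vx)=q(x)$, then by \eqref{eq:mono} no turn moves $x$, so $Ax=0$. Hence
\begin{equation}\label{eq:gain}
q(M_vx)-q(x)\ge\delta\,(|x|^2+|M_vx|^2)
\end{equation}
for some $\delta>0$, uniformly over compact sets of $\lambda$ and finite sets of words $v$. If $F=\Phi_vf$ and $|a|=1$, the preimage of $(Fa,a)$ has $q\ge0$. Thus $1-|Fa|^2\ge\delta$, which is the first claim. For the second, apply this to the last $W$ letters.

Now let $|u|\ge mW$, $F=\Phi_uf$, $F'=\Phi_uf'$ and $|a|=1$. Pull $(Fa,a)$ and $(F'a,a)$ back through the last $jW$ letters to obtain $y_j$ and $y_j'$, for $1\le j\le m$. Along both trajectories $q$ stays in $[0,1]$. By \eqref{eq:gain}, the sums $\sum_j|y_j|^2$ and $\sum_j|y_j'|^2$ are at most $1/\delta$. Applying \eqref{eq:mono} to the difference of the trajectories gives
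\[
|(F-F')a|^2\le-q(y_j-y_j')\le2|y_j|^2+2|y_j'|^2 .
\]
Summing over $j$ yields $\|F-F'\|^2\le4/(\delta m)$. The claims for $\Psi$ follow by reversing time and the sign of $q$.
\end{proof}

For a two-sided $B$-fair word $w=(w_t)_{t\in\mathbb Z}$, the lemma lets us define $f_w,g_w\in\cS$ by
\[
\{f_w\}=\bigcap_N\Phi_{w_{-N..0}}\cS,\qquad \{g_w\}=\bigcap_N\Psi_{w_{1..N}}\cS .
\]
The definition of $g_w$ also applies to one-sided orders. We will repeatedly use the following consequence of the lemma. If $B$-fair words converge to $w$ letter by letter, then any functions obtained by applying $\Phi$ along their pasts and $\Psi$ along their futures converge to $f_w$ and $g_w$.

\subsection{Reflectionless Orders Are Periodic}\label{sec:reflectionless}

Call a two-sided $B$-fair word \emph{reflectionless} if $f_w=g_w^*$ almost everywhere on $E$. Let $\cY$ be the set of these words. It is closed, by weak convergence of boundary values. It is invariant under shifts, because real step-sizes preserve $q$-orthogonality.

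\begin{lemma}\label{lem:periodic}
There is $P$ such that $w|_e$ has period $P$ for every $w\in\cY$ and every edge $e$.
\end{lemma}
\begin{proof}
\emph{Step 1: $g_w$ determines which endpoint of each edge moves first after time $0$.}
Suppose that $g_w=g_{w'}$ and that the two futures begin with $vi$ and $v'j$, where $\{i,j\}$ is an edge and $v,v'$ contain neither $i$ nor $j$. Put $\lambda_i=\lambda_j=\ii\tau$, and set all other coordinates to $\ii/\tau$. If $x$ lies in the graph of $g_w(\lambda)$, then $q(M_{vi}x)\le0$. So \eqref{eq:mono} gives
\[
2\tau\|\Pi_iAM_vx\|^2\le-q(x)\le|x|^2 .
\]
Let $\tau\to\infty$ along a sequence on which $g_w(\lambda)$ converges to a matrix $g$. Since $M_v\to I$, we obtain $\Pi_iAx=0$ on the graph of $g$. Using $w'$, we likewise obtain $\Pi_jAx=0$ there.

Thus every vector supported on agents $i$ and $j$ lies in the $q$-orthogonal complement of this graph, where $q\ge0$. But $A_{ij}\ne0$, so there are real vectors $a,a'$, supported on $i$ and $j$ respectively, with $a^\intercal Aa'>0$. Then $q(a+\ii a')=-2a^\intercal Aa'<0$, a contradiction.

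\emph{Step 2: on $\cY$, a bounded part of the past determines these first movers.}
Let the $N$-\emph{state} at time $t$ list the last $N$ letters of $w_{\le t}|_e$ for every $e$. Suppose that no $N$-state determines the first movers. By compactness there are $w,w'\in\cY$ that have different first movers on some edge, although $w_{\le0}|_e=w'_{\le0}|_e$ for all $e$. By Lemma~\ref{lem:swap}, both $f_w$ and $f_{w'}$ lie in $\Phi_u\cS$ for every finite suffix $u$ of $w_{\le0}$. Hence $f_w=f_{w'}$. So $g_w=g_{w'}$ on $E$, and therefore on $\mathbb H$. This contradicts Step 1.

\emph{Step 3: periodicity.}
Fix $N$ as in Step 2, and let $S$ be the number of $N$-states. Let $w\in\cY$. Any $S+1$ consecutive times include two, $s<t$, with the same state. After time $s$, the agent $w_{s+1}$ moves before all her neighbors. By Step 2 the same is true after time $t$, so swaps after time $t$ bring her to position $t+1$. These swaps do not alter the two analytic functions at time $t$. The new word therefore lies in $\cY$. It has the same edge subsequences, and its states at times $s+1$ and $t+1$ agree.

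Repeating the argument shows that, up to swaps, $w_{>s}$ begins with $u^m$ for every $m$, where $u=w_{s+1..t}$. By fairness $u$ contains every agent. Hence $w_{>s}|_e=(u|_e)^\infty$, which has a period of at most $S$. Since $s$ can be taken arbitrarily negative, $P=S!$ works.
\end{proof}

Until the end of Section~\ref{sec:count}, breaks refer to this $P$.

\subsection{The Cost of a Word}\label{sec:cost}

For matrices with $\|f\|,\|g\|<1$, define the \emph{reflection}
\[
\rho(f,g)=\log\frac{|\det(I-fg)|^2}{\det(I-f^*f)\det(I-g^*g)} .
\]
Set $\rho=\infty$ if either norm equals one. If the columns of $X$ and $Y$ are any bases of the graphs of $f$ and $g$, the numerator and denominator can be replaced by $|\det[Y\ X]|^2$ and by the product of the Gram determinants of $q$ on $X$ and $-q$ on $Y$. So $\rho$ is invariant under linear maps that preserve $q$. For real step-sizes, we get the first part of
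\begin{equation}\label{eq:rho}
\rho(\Phi_uf,g)=\rho(f,\Psi_ug),\qquad \|f-g^*\|^2\le4\rho(f,g).
\end{equation}
For the second part, assume $\rho<\infty$ and choose a $q$-preserving map whose action $\Phi$ sends $0$ to $f$. Write $g^*=\Phi(g_0^*)$. Then $\rho(f,g)=-\log\det(I-g_0^*g_0)\ge\|g_0\|^2$. The Schwarz lemma, applied to $(\Phi-f)/2$, gives $\|g^*-f\|\le2\|g_0\|$. Note also that $\rho(g^*,g)=0$ whenever $\|g\|<1$.

Only the numerator of $\rho$ couples $f$ with $g$. Its integral is continuous.

\begin{lemma}\label{lem:kappa}
For $r<1$, the integral $\kappa(f,g)=\int_E\log|\det(I-fg)|^2\,d\eta$ converges absolutely and is continuous on the compact set $\{(f,g)\in\cS^2:\|f(\lambda^\circ)g(\lambda^\circ)\|\le r\}$.
\end{lemma}
\begin{proof}
By the maximum principle, $\|fg\|<1$ on $\mathbb H$. So $h=\operatorname{tr}\log(I-fg)$ is holomorphic, with $|\im h|\le d\pi/2$ and $|h(\lambda^\circ)|\le-d\log(1-r)$. Let $h_0=h-h(\lambda^\circ)$. On every centered torus in the polydisc, $h_0^2$ has mean zero, so $|h_0|^2$ and $2(\im h_0)^2$ have the same mean. Thus $h$ is bounded in $H^2$, uniformly in $(f,g)$. Convergence of $(f,g)$ therefore implies weak convergence of $h$ in $L^2(E)$. Finally, $\kappa=2\int_E\operatorname{Re}h$.
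\end{proof}

Define the cost of a finite word as the least reflection it can produce:
\begin{equation}\tag{Cost}
\cost(u)=\inf_{f,g\in\cS}\int_E\rho(\Phi_uf,g)\,d\eta .
\end{equation}
By \eqref{eq:rho}, the integrand equals $\rho(\Phi_{u'}f,\Psi_{u''}g)$ for any splitting $u=u'u''$. In particular, \emph{a factor of $u$ never costs more than $u$}. If $D$ is the lower right $d\times d$ block of $M_u$, preservation of $q$ gives
\begin{equation}\label{eq:costnorm}
\rho(\Phi_u0,0)=2\log|\det D|\le2d\log\|M_u\|_V,\quad\text{so}\quad 0\le\cost(u)\le2d\int_E\log\|M_u\|_V\,d\eta .
\end{equation}
Moreover, \emph{factors of reflectionless words have cost zero}. Indeed, for $w\in\cY$ the integral $\kappa(f_w,g_w)$ is finite by Lemmas~\ref{lem:forget} and~\ref{lem:kappa}. As $g_w=f_w^*$, this forces $\|f_w\|<1$, and hence $\rho(f_w,g_w)=0$, almost everywhere on $E$.

The next lemma limits how far one part of a word can undo the cost of another.

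\begin{lemma}[Gluing]\label{lem:glue}
Let $y$ contain every agent. There is a finite $\varepsilon_y$ such that, for all finite words $u$ and $v$,
\[
\cost(uyv)+\cost(y)\ \ge\ \cost(uy)+\cost(yv)-\varepsilon_y .
\]
Moreover, $\varepsilon_y\to0$ as $|y|\to\infty$, uniformly over $B$-fair $y$.
\end{lemma}
\begin{proof}
Take pairs $(f,g)$ for $uyv$ and $(f',g')$ for $y$ whose integrals are finite. Put
\[
F=\Phi_{uy}f,\qquad G=\Psi_vg,\qquad F'=\Phi_yf',\qquad G'=g' .
\]
All four have norm below one almost everywhere on $E$. Exchanging $G$ and $G'$ leaves the product of the denominators unchanged, so
\begin{gather*}
\int_E\rho(F,G)+\int_E\rho(F',G')=\int_E\rho(F,G')+\int_E\rho(F',G)+\Delta,\\
\Delta=\big[\kappa(F,G)-\kappa(F',G)\big]-\big[\kappa(F,G')-\kappa(F',G')\big].
\end{gather*}
The two integrals on the right are at least $\cost(uy)$ and $\cost(yv)$. Both $F$ and $F'$ lie in $\Phi_y\cS$. By Lemmas~\ref{lem:forget} and~\ref{lem:kappa}, $|\Delta|$ is at most some $\varepsilon_y$ that depends only on $y$. By uniform continuity of $\kappa$, this bound tends to zero with the diameter of $\Phi_y\cS$ for $B$-fair $y$. Now take the infimum on the left.
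\end{proof}

\subsection{Counting Breaks}\label{sec:count}

A \emph{right limit} of an order $w$ is a two-sided word that is a limit of shifts of $w$ by times tending to infinity. Every order has one, by compactness.

\begin{lemma}\label{lem:limit}
Let $w$ be a $B$-fair order. If $\|g_w\|<1$ almost everywhere on $E$, then every right limit of $w$ lies in $\cY$. The hypothesis holds whenever $\cost(w_{1..T})$ is bounded in $T$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. For a constant matrix $z$ with $\|z\|<1$, let $E_z=\{\eta\in E:\rho(z,g_w)\le\epsilon^2\}$. Countably many of these sets cover almost all of $E$. Let $g^{(t)}$ be the function associated with the future $w_{>t}$, so that $g_w=\Psi_{w_{1..t}}g^{(t)}$. By \eqref{eq:rho},
\[
\|\Phi_{w_{1..t}}z-(g^{(t)})^*\|\le2\epsilon\quad\text{almost everywhere on }E_z,\text{ for every }t .
\]
Along the times defining a right limit $w'$, the two functions converge in $\cS$ to $f_{w'}$ and $g_{w'}$, whatever $z$ is. The inequality defines a closed convex set in $L^2(E_z)$, so it survives weak limits. Hence $\|f_{w'}-g_{w'}^*\|\le2\epsilon$ almost everywhere on $E$. Let $\epsilon\to0$.

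If the costs are bounded, choose $f_T\in\cS$ and $\gamma_T\in\Psi_{w_{1..T}}\cS$ with $\int_E\rho(f_T,\gamma_T)$ bounded. For $T\ge W$,
\[
\int_E-\log(1-\|\gamma_T\|^2)\le\int_E\rho(f_T,\gamma_T)-\kappa(f_T,\gamma_T),
\]
and the right side is bounded by Lemmas~\ref{lem:forget} and~\ref{lem:kappa}. The left side is convex and lower semicontinuous on $L^2(E)$, so it is weakly lower semicontinuous. Since $\gamma_T\to g_w$, it is finite at $g_w$.
\end{proof}

\begin{lemma}\label{lem:one}
There are $\ell\ge PW$ and $c>0$ such that every $B$-fair word $u_{-\ell}\cdots u_\ell$ with a break located at position $0$ has cost at least $c$.
\end{lemma}
\begin{proof}
Otherwise there are such words with $\ell\to\infty$ and cost tending to zero. A subsequence converges to a two-sided word $w$ with a break at $0$. Splitting at position $0$ and using \eqref{eq:rho}, we find $F_\ell\to f_w$ and $G_\ell\to g_w$ in $\cS$ with $F_\ell-G_\ell^*\to0$ in $L^2(E)$. So $w\in\cY$, contradicting Lemma~\ref{lem:periodic}.
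\end{proof}

\begin{lemma}\label{lem:many}
For every $K$ there is $K'$ such that every $B$-fair word of cost at most $K$ has at most $K'$ breaks.
\end{lemma}
\begin{proof}
Choose $N\geq W$ such that $\varepsilon_y\le c/2$ for all $B$-fair $y$ of length $N$. Call $y$ \emph{calm} if it has length $N$ and is a factor of a word in $\cY$. Calm words have cost zero. Lemma~\ref{lem:glue} and monotonicity of the cost give
\begin{equation}\label{eq:calm}
\cost(uyv)\ge\cost(u)+\cost(v)-c/2\qquad\text{for calm }y .
\end{equation}

There is $N'$ such that every $B$-fair word of length $N'$ and cost at most $K$ has a calm factor. If not, compactness gives a $B$-fair order with no calm factor, all of whose prefixes cost at most $K$. By Lemma~\ref{lem:limit} it has a right limit in $\cY$, which is impossible.

Now let $\cost(u)\le K$. Suppose that $u$ has breaks at $m$ positions that are more than $\ell$ from its ends and more than $2\ell+N'$ from each other. The window of radius $\ell$ around each position costs at least $c$. Between consecutive windows there is a calm factor. Applying \eqref{eq:calm} at these $m-1$ factors gives $K\ge mc/2$. So $m$ is bounded, and this bounds the number of breaks.
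\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0$ be the maximum of $\cost(y)+\varepsilon_y$ over $B$-fair words $y$ of length $W$. For these words,
\[
\cost(vyv')\ge\cost(v)+\cost(v')-C_0 .
\]
Take $K'$ from Lemma~\ref{lem:many} with $K=C_0+1$. Parse $u$ from the left as $v_1y_1\cdots v_my_mv'$. Here $v_j$ is the shortest next block with $b_P(v_j)>K'$, each $y_j$ has length $W$, and $m$ is maximal. Each $v_j$ costs more than $C_0+1$, so $\cost(u)\ge m$.

By minimality, $b_P(v_j)\le K'+n$. So at most $L=K'+n+n(P+1)W$ breaks of $u$ are located in any $v_jy_j$, and the same holds for $v'$. Hence $b_P(u)\le L(m+1)$, and
\begin{equation}\label{eq:linear}
\cost(u)\ge b_P(u)/L-1 .
\end{equation}
The theorem follows from \eqref{eq:costnorm}.
\end{proof}

\subsection{The Growth Law and Its Consequences}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Theorem~\ref{thm:upper} shows that (a) implies (b), including the version for $R_T$ on complete networks. Clearly (b) implies (c). The version of (c) for $R_T$ implies (c), because $\|Ax^T\|\le R_T+R_{T-1}$.

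Assume (c). For fixed $\eta$, the initial conditions that satisfy the bound form a linear subspace. By Fubini's theorem, this subspace is the whole space for a set of $\eta$ of positive measure. For these step-sizes, $\log\|M_{w_{1..T}}\|_V=O(\varphi(T))$. The implied constant is uniform on some bounded subset $E$ of positive measure. Theorem~\ref{thm:lower} now gives (a).

With $o$ in place of $O$, choose $E$ in the same way. Since $\|M_u\|_V\ge1$, dominated convergence shows that the integral over $E$ is $o(\varphi(T))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Unboundedness is Theorem~\ref{thm:law} with $\varphi=1$. Suppose that divergence in probability fails. For fixed $\eta$, the condition $\|Ax^T\|\le K$ confines $x^0$ to a slab of width $O(K/\|M_{w_{1..T}}\|_V)$. Hence there are a bounded box $Q$ of step-sizes and constants $K_1,\delta>0$ such that, for infinitely many $T$, we have $\|M_{w_{1..T}}\|_V\le K_1$ on a subset of $Q$ of measure at least $\delta$.

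By \eqref{eq:rho} and \eqref{eq:costnorm}, on that subset $\|\Psi_{w_{1..T}}0\|\le1-\epsilon$ for some $\epsilon=\epsilon(K_1)>0$. Taking a weak limit gives $\int_Q\|g_w\|\le|Q|-\epsilon\delta$. So $\|g_w\|<1$ on a set $E\subset Q$ of positive measure. Apply Lemmas~\ref{lem:limit} and~\ref{lem:periodic} to this $E$. For the resulting $P$, no right limit of $w$ has a break. Thus $w$ has finitely many breaks, a contradiction.
\end{proof}

\begin{corollary}\label{cor:examples}
For each of the following orders, $\limsup_T\frac1T\log\|Ax^T\|$ and $\limsup_T\frac1T\log R_T$ are positive for almost every $(\eta,x^0)$.
\begin{enumerate}[(i)]
\item Each agent $i$ moves once every $\tau_i$ units of time, no two moves coincide, and some ratio $\tau_i/\tau_j$ is irrational.
\item Two agents follow the Thue--Morse order $1221\,2112\cdots$.
\item In each round all agents move once, in an independent uniformly random order. Here the claim holds almost surely.
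\end{enumerate}
\end{corollary}
\begin{proof}
These orders are fair. By Theorem~\ref{thm:law}, it suffices to show that no $b_P(T)$ is $o(T)$.

In (i), connectivity gives an edge $e=\{i,j\}$ with irrational ratio. The letter counts of factors of $w|_e$ satisfy $|N_i\tau_i-N_j\tau_j|=O(1)$. For a factor $v^m$ with $|v|=P$, this quantity is at least a positive constant times $m$. So factors without breaks have bounded length. In (ii), the Thue--Morse word has no factor $vvv$, so every $3P$ consecutive turns contain a break. In (iii), two neighbors move in different orders in rounds $m$ and $m+P$ for asymptotically half of all $m$. So $b_{2P}\le2b_P$ grows linearly.
\end{proof}

Rare irregularities are also enough to destroy sublinear regret. Suppose that two agents alternate, except that an agent repeats her move whenever $t$ is a perfect square. Then $b_2(T)=O(\sqrt T)$. For any $P$, all but finitely many repeats cause a separate break. So for almost all small step-sizes and initial conditions, $\log(1+R_T)$ is $O(\sqrt T)$ but not $o(\sqrt T)$.

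\begin{remark}
The exceptional null set is needed. Let $n=2$, $A_{12}=[1]$ and $\eta_1=\eta_2=2\sin(\pi/m)$ with $m\ge3$. Then $M_{12}$ and $M_{21}$ have determinant one and trace $2\cos(2\pi/m)$, so their $m$-th powers equal $I$. Every concatenation of the blocks $(12)^m$ and $(21)^m$ has bounded orbits at this step-size.
\end{remark}

\section{Arbitrary Schedules for Two Agents}

For two agents we can remove all restrictions on the fixed schedule. Let $\sS$ denote a simultaneous move, with $M_\sS=I+(\eta_1\Pi_1+\eta_2\Pi_2)A$. For $w\in\{1,2,\sS\}^{\mathbb N}$, define
\[
\beta_P(T)=\#\{P<t\le T:w_t\ne w_{t-P}\}+\#\{t\le T:w_t=\sS\}+\sum\log k .
\]
The last sum is over the maximal runs $1^k$ and $2^k$ in $w_{1..T}$ with $k>P$.

\begin{theorem}[Two Agents]\label{thm:two}
Let $n=2$ and $A_{12}\neq0$. For every $w\in\{1,2,\sS\}^{\mathbb N}$, all conclusions of Theorem~\ref{thm:law}, including those on regret, hold with $\beta_P$ in place of $b_P$. In particular, total regret is bounded on a set of $(\eta,x^0)$ of positive measure if and only if $w$ is eventually periodic and its period contains both agents and no simultaneous move.
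\end{theorem}
\begin{proof}
\emph{Upper bound.} Cut $w_{1..T}$ before each break and on both sides of each $\sS$. There are $O(1+\beta_P(T))$ pieces. Each is a single $\sS$, a $P$-fair word without breaks, or a constant word of length $k>P$. Each maximal run contains at most one piece of the last type. For small step-sizes, $\|M_v\|$ and the regret per unit initial norm are $O(1)$ on pieces of the first two types, by the proof of Theorem~\ref{thm:upper}. On the last type they are $O(k^2)$. So $\|x^T\|$ and $R_T$ are at most $\exp(O(1+\beta_P(T)))\|x^0\|$.

\emph{Reduction for the lower bound.} A pair of singular vectors of $A_{12}$ with singular value $\sigma>0$ spans an invariant plane. After rescaling, the dynamics there are those of $A_{12}=[1]$ with common step-size $\eta=\sigma\sqrt{\eta_1\eta_2}$. Null sets of $\eta$ have null preimages. By the proof of Theorem~\ref{thm:law}, it suffices to show the following for this scalar game: for each bounded $E\subset(0,\infty)$ of positive measure, there are $P$ and $C$ with
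\begin{equation}\label{eq:twogoal}
\beta_P(T)\le C+C\int_E\log\|M_{w_{1..T}}\|_V\,d\eta .
\end{equation}

When $n=2$, Sections~\ref{sec:complex}--\ref{sec:count} hold verbatim with the single variable $\lambda=\lambda_1=\lambda_2$. Indeed, the variables were separated only in Step 1 of Lemma~\ref{lem:periodic}, and there $\lambda_i=\lambda_j$. In the coordinates $(x_-,x_+)$ we have $M_\sS=\operatorname{diag}(1+\ii\lambda,1-\ii\lambda)$. We therefore let $\Phi_\sS$ and $\Psi_\sS$ be multiplication by $(1+\ii\lambda)/(1-\ii\lambda)$. This function belongs to $\cS$, vanishes at $\lambda^\circ=\ii$, and has modulus one on $\R$. So \eqref{eq:rho} and the definition of cost extend to words containing $\sS$. Since $M_\sS/\sqrt{1+\eta^2}$ preserves $q$, a word $u$ with $s$ simultaneous moves satisfies
\begin{equation}\label{eq:sim}
\cost(u)+s\int_E\log(1+\eta^2)\,d\eta\le2\int_E\log\|M_u\|_V\,d\eta .
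\end{equation}
Call a two-letter word other than $11$ and $22$ a \emph{junction}. The first claim of Lemma~\ref{lem:forget} holds for every junction $y$. Hence the proof of Lemma~\ref{lem:glue} gives a constant $C_1=C_1(E)$ with
\begin{equation}\label{eq:junction}
\cost(uyv)\ge\cost(uy)+\cost(yv)-C_1\qquad\text{for all }u,v .
\end{equation}

\emph{Long runs are expensive.} Consider $a\,i^k\,a'$, where $i\in\{1,2\}$, $k\ge3$ and $a,a'\ne i$. Given $f,g\in\cS$, put $F=\Phi_{ai}f$ and $G=\Psi_{ia'}g$. The letters between these two junctions act by $M=I+(k-2)\eta\,\Pi_iA$. The matrix $\Pi_iA$ is nilpotent of rank one. Its kernel and range are spanned by a vector $(\zeta,1)$ on which $q$ vanishes, so $|\zeta|=1$. For the column vectors $X=(F,1)$ and $Y=(1,G)$, it follows that
\[
\det[Y\ MX]=1-FG+c_i(k-2)\eta\,(F-\zeta)(1-\zeta G)
\]
with a constant $c_i\ne0$. Since $|q(X)|,|q(Y)|\le1$ and $\rho\ge0$, the reflection is at least $2\log\max(1,|\det[Y\ MX]|)$. As $|1-FG|\le2$, this is at least
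\[
2\log\big|c_i(k-2)\eta\,(F-\zeta)(1-\zeta G)\big|-2\log3 .
\]
The integrals $\kappa(F,\bar\zeta)$ and $\kappa(\zeta,G)$ are bounded by Lemma~\ref{lem:kappa}. Thus $\cost(a\,i^ka')\ge2|E|\log(k-2)-O(1)$. Choose $B\ge3$ so that
\begin{equation}\label{eq:run}
\cost(a\,i^ka')\ge|E|\log k+2C_1+1\qquad\text{for all }k>B .
\end{equation}

\emph{Assembly.} Apply \eqref{eq:linear} with this $B$. After replacing $P$ by a multiple and enlarging $L$, we may assume $P\ge B$. Let $u=\sS\,w_{1..T}\,\sS$. Split $u$ into its $s$ letters $\sS$, its $m$ maximal runs of length $k>B$, and the at most $s+m$ stretches $v$ between them. These stretches are $B$-fair. There are at most $2(s+m)$ boundaries, and each is straddled by a junction. Applying \eqref{eq:junction} at every boundary, followed by \eqref{eq:run} and \eqref{eq:linear}, gives
\[
\cost(u)\ge|E|\sum_{k>B}\log k+\frac1L\sum_vb_P(v)-(2C_1+1)s .
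\]
Every break is a break of a stretch or occurs within $P$ turns after a boundary. Also $m\le\sum_{k>B}\log k$. Hence $\beta_P(T)=O(\cost(u)+s)$. Now \eqref{eq:sim} gives \eqref{eq:twogoal}, since the two added letters change the integral by a bounded amount.

The last sentence of the theorem is the case $\varphi=1$.
\end{proof}

\section{Conclusion}

In unconstrained bilinear zero-sum games, taking turns preserves volume, but bounded orbits require more. For fair orders, they occur on a set of step-sizes and initial conditions of positive measure exactly when the turns of every two neighbors are eventually periodic. Beyond that case, the number of breaks determines the order of logarithmic growth. For two agents, adding simultaneous moves and the logarithms of long runs to this count covers every fixed schedule.

Three questions remain open. We do not know the corresponding law for three or more agents with unbounded waiting or simultaneous moves. Our orders do not react to the strategies, and adaptive orders may behave differently. Finally, the argument uses linearity. For multiplicative weights, the speed of rotation changes with the distance from equilibrium, and it is unclear whether breaks continue to accumulate far from it.

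\end{document}
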